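\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\cR{{\cal R}}
\def\cM{{\cal M}}
\def\cF{{\cal F}}
\def\abs{{\rm abs}}
\def\fin{\hspace*{\fill}$\Diamond$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Huber's minimax problem for the change-points of a multi-phase random nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves Huber's minimax problem for the location of the jumps of a nonlinear regression with random design. The jumps have fixed size, the regression parameters are unknown, and the error law lies in a gross-error neighborhood of a symmetric log-concave density. The least favourable density is explicit and differs from Huber's. In the Gaussian case, its negative logarithm is Huber's loss plus a ripple whose period is the jump. Among errors with median zero, it is least favourable for every bounded loss. For the mean absolute error, and for confidence sets of any given size, it is least favourable in the whole neighborhood, and the minimax risks have closed forms. When the contamination may also depend on the design point, we find the exact minimax coverage and show that a level set of an M-process attains it.
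\end{abstract}

\section{Introduction}
Huber (1964) introduced M-estimators to answer a minimax question: if a fraction $\gamma$ of the errors is arbitrary, which error law is the worst, and what accuracy can be guaranteed? For a smooth parameter and symmetric contamination, the worst law minimizes the Fisher information. For the location of a jump of fixed size, the limit experiment is of compound Poisson type, and it is not described by one number.

For least squares, the compound Poisson limit is due to K.S. Chan (1993). Koul et al. (2003) obtain it for M-estimators with two linear phases, and Ciuperca (2007), our starting point, with several nonlinear phases. In these papers the loss and the error law are given. Mukherjee et al. (2021) compare the tails of the limit laws within Huber's family of losses. Li and Yu (2021) allow the contamination to vary with the position and obtain minimax rates, up to logarithms, in certain regimes. Unnikrishnan et al. (2011) apply the least favourable pairs of robust testing (Huber, 1965) to sequential detection.

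For a known error law, Bayes estimators are efficient; see Ibragimov and Has'minskii (1981) and Yu (2012). Rubin and Song (1995) compute their variance in the Brownian limit. Gushchin et al. (2018) describe and compare the limit experiments. Ritov (1990) and Yu (2015) show that one can adapt to unknown distributions. The probability of exact localization in a sequence is studied by Hinkley (1970), Hu and Rukhin (1995) and H.P. Chan (2023), who also evaluates a lower bound for the mean absolute error by simulation. For confidence sets see Siegmund (1988). We know of no earlier determination of a least favourable error law, or of an exact minimax risk, for the location of a fixed jump under contamination.

The present paper gives both. For a jump $d$ and contaminated standard normal errors, the least favourable density is proportional to $e^{-\rho}$, where
\begin{equation}\label{ripple}
\rho(y)=\begin{cases}y^2/2,& |y|\le\kappa,\\
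\kappa|y|-\kappa^2/2+\frac12\,{\rm dist}(|y|-\kappa,d\mathbb Z)^2,&|y|>\kappa,\end{cases}
\end{equation}
and $\kappa$ solves an explicit equation. Among errors with median zero, a class which contains Huber's symmetric one, this density is the worst for all bounded losses at once. For the absolute error and for confidence sets, no restriction on the contamination is needed. This rests on a symmetrization inequality whose proof uses the randomness of the design. Finally we let the contamination depend on the design point and on $n$. The regression parameters are then only partially identified, and the exact minimax coverage is determined by the smallest jump compatible with the law of the data.

Section \ref{S2} contains the models and the notations. In Section \ref{S3} we construct the least favourable density, prove the symmetrization inequality and establish the two minimax theorems. The lemmas are proved in the Appendix.

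\section{Notations and model}\label{S2}
For a known $K\ge1$, let
$$
f_\theta(x)=\sum_{j=0}^K h_{\alpha_j}(x)1_{\tau_j<x\le\tau_{j+1}},\qquad \tau_0=-\infty,\quad\tau_{K+1}=\infty .
$$
The parameter $\theta=(\alpha_0,\dots,\alpha_K,\tau_1,\dots,\tau_K)$ ranges over the compact set $\Omega$ defined by $\alpha_j\in\Gamma$ and $\tau_1\le\dots\le\tau_K$ in ${\cal I}$. Here $\Gamma$ is a compact subset of a Euclidean space and ${\cal I}$ is a compact interval. We observe $n$ independent copies of $(X,Y)$, with $Y=f_\theta(X)+\varepsilon$. The assumptions are:\\
{\bf (A1)} $X$ has a continuous positive density $\varphi$ on $\R$;\\
{\bf (A2)} the nominal error density is $p=e^{-\rho_0}$, with $\rho_0:\R\to\R$ even and convex, and the contamination level is $\gamma\in(0,1)$;\\
{\bf (B1)} $(\alpha,x)\mapsto h_\alpha(x)$ is continuous;\\
{\bf (B2)} the change-points of $\theta^0$ are distinct and interior to ${\cal I}$, and the jumps $d_j^0=h_{\alpha^0_j}(\tau^0_j)-h_{\alpha^0_{j-1}}(\tau^0_j)$ are not zero.

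We fix $k\in\{1,\dots,K\}$, study $\tau_k$, and put $\lambda=\varphi(\tau_k^0)$. Along a sequence $\theta_n$, the $k$-th change-point is written $\tau_n$. A {\it bounded loss} is of one of two kinds.
\begin{itemize}
\item An estimator $\hat\tau$ is charged $\ell(n(\hat\tau-\tau_k))$, where $\ell:\R\to[0,b]$ is Borel.
\item A random set $C$ of Lebesgue measure at most $L/n$ is charged $1_{\tau_k\notin C}$. This loss is indicated by the subscript $L$, and $b=1$.
\end{itemize}
A procedure is a sequence of such decisions, possibly randomized.\medskip

\noindent{\bf Model I.} The error is independent of $X$ and its law belongs to
$$
\cF=\{(1-\gamma)p+\gamma H:\ H\text{ a probability law on }\R\}.
$$
Let $\cF_0$ consist of the members of $\cF$ with median zero. For ${\cal G}\subset\cF$, the local asymptotic minimax risk is
$$
\cM_\ell({\cal G})=\inf_{\rm procedures}\ \sup_{\theta_n\to\theta^0,\ F_n\in{\cal G}}\ \limsup_{n\to\infty}\ \E_{\theta_n,F_n}[{\rm loss}].
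$$
Since $F_n$ is an arbitrary sequence, this risk is uniform in the error law.\medskip

\noindent{\bf Model II.} The contaminating law may depend on $X$. Let $P_\theta$ be the law of $(X,Y)$ with independent errors of density $p$. Let ${\cal Q}(\theta)$ be the set of laws $Q\ge(1-\gamma)P_\theta$ under which $X$ has density $\varphi$. For a law $P$, put $\Theta(P)=\{\theta\in\Omega:P\in{\cal Q}(\theta)\}$, a compact set. In place of (B2) we suppose:\\
{\bf (C1)} $\gamma<1/2$, $\Theta(P)$ is not empty, and all its members have the same change-points $\tau^0_1<\dots<\tau^0_K$, interior to ${\cal I}$.\\
The risk $\cM_L(P)$ is defined as above, with the supremum over all sequences $\theta_n\in\Omega$, $Q_n\in{\cal Q}(\theta_n)$ such that $Q_n\to P$ weakly.\medskip

A {\it pair} $(A,B)$ consists of two distinct, mutually absolutely continuous laws. For $r\ge1$ and $s\in\R$ put
$$
\Delta_{A,B}(r)=\sup_E[B(E)-rA(E)],\qquad \chi(s)=\int dA^{1/2+is}dB^{1/2-is},\qquad\beta=\chi(0)<1 .
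$$
The pair is {\it symmetric} if $\Delta_{A,B}=\Delta_{B,A}$. Its {\it symmetrization} $(\bar A,\bar B)$ is obtained by tossing an observed fair coin and exchanging $A$ and $B$ on tails. This symmetric pair has the functions $(\Delta_{A,B}+\Delta_{B,A})/2$ and ${\rm Re}\,\chi$.

In the limit experiment $(\PP_u)_{u\in\R}$ of a pair, the points $x_i$ form a Poisson process of rate $\lambda$. They carry independent marks, of law $A$ if $x_i\le u$ and $B$ otherwise. Let $V_i$ be the value of $\log(dB/dA)$ at the mark of $x_i$. Then $Z(u)=d\PP_u/d\PP_0$ is given by
$$
\log Z(u)=-\sum_{0<x_i\le u}V_i\quad(u\ge0),\qquad \log Z(u)=\sum_{u<x_i\le0}V_i\quad(u<0).
$$
Put $I_+=\int_0^\infty Z$, $I_-=\int_{-\infty}^0Z$ and $\zeta=Z/(I_++I_-)$. For an integrable $g\ge0$, let $\Lambda_\ell(g)$ be $\inf_t\int\ell(t-u)g(u)du$ or $\inf_{|C|\le L}\int_{C^c}g$, according to the kind of loss. The Bayes risk for the flat prior is
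$$
\cR_\ell(A,B)=\E\,\Lambda_\ell(\zeta),
$$
where expectations in the limit experiment are taken under $\PP_0$. For $\ell(t)=|t|$ we write $\cR_\abs$.

\section{Asymptotic minimax properties}\label{S3}
\subsection{The least favourable density}
For $d>0$, let $F_d$ denote the law $F$ shifted by $d$, and let $\Delta_d=\Delta_{p,p_d}$. The function $\xi_d(y)=\rho_0(y)-\rho_0(y-d)$ is continuous and non-decreasing, and $\xi_d(d-y)=-\xi_d(y)$. For $c>0$ define
$$
\rho_{c,d}(y)=\min_{j\in\mathbb Z}\{\rho_0(y-jd)+c|j|\}.
$$
Since $\Delta_d$ is continuous, non-increasing and positive at 1, the equation
\begin{equation}\label{eqc}
(1-\gamma)\Delta_d(e^c)=\gamma(e^c-1)/2
\end{equation}
has a unique root $c>0$. With this root, put $p^*=(1-\gamma)e^{-\rho_{c,d}}$ and $(A^*,B^*)=(p^*,p^*_d)$.

\begin{theorem}\label{T1}
Suppose (A2).\\
{\it (i)} For all $c,d>0$,
\begin{equation}\label{clip}
\rho_{c,d}(y)-\rho_{c,d}(y-d)=\max\{-c,\min\{\xi_d(y),c\}\}.
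\end{equation}
{\it (ii)} The function $p^*$ is an even probability density in $\cF_0$. The pair $(A^*,B^*)$ is symmetric, with
$$
\Delta^*(r):=\Delta_{A^*,B^*}(r)=[(1-\gamma)\Delta_d(r)-\gamma(r-1)/2]_+ .
$$
{\it (iii)} For $F\in\cF$, the average of $\Delta_{F,F_d}$ and $\Delta_{F_d,F}$ is at least $\Delta^*$. For $F\in\cF_0$, each of them is at least $\Delta^*$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{T1}} {\it (i)} The sequence $u_j=\rho_0(y+jd)$ has the non-decreasing increments $\xi_d(y+jd)$ and a minimum at some $j_0$. Define $(v_j)$ by $v_{j_0}=u_{j_0}$ and by clipping these increments at $\pm c$. Then $v\le u$ and $v$ is $c$-Lipschitz, so $v_j\le u_i+c|i-j|$ for all $i$. On the way from $j_0$ to $j$, once an increment is clipped, all later ones are. Equality therefore holds at the last index $i$ reached without clipping. Thus $v_j=\rho_{c,d}(y+jd)$, which proves (\ref{clip}).

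{\it (ii)} The function $p^*$ is even. It is integrable, since $p^*\le\sum_je^{-c|j|}p(\cdot-jd)$. Let $\gamma'$ be the mass of the non-negative function $p^*-(1-\gamma)p$. By (\ref{eqc}), $\xi_d$ takes values above $c$. So for $1\le r<e^c$ we have $\{\xi_d>\log r\}=(x_r,\infty)$, with $d/2\le x_r<\infty$.

If $|y|\le x_r$, then $u_0-u_{-1}=\xi_d(y)\le c$ and $u_0-u_1=\xi_d(-y)\le c$. Convexity gives $\rho_{c,d}(y)=\rho_0(y)$. Hence $p^*-(1-\gamma)p$ vanishes on $[-x_r,x_r]$, an interval which contains $x_r-d$. By (\ref{clip}),
$$
\int(p^*_d-rp^*)_+=\int_{x_r-d}^\infty p^*-r\int_{x_r}^\infty p^*=(1-\gamma)\Delta_d(r)-\gamma'(r-1)/2 .
$$
The left side is continuous in $r$ and vanishes for $r\ge e^c$. Letting $r\uparrow e^c$ and using (\ref{eqc}), we get $\gamma'=\gamma$. The reflection $y\mapsto d-y$ exchanges $A^*$ and $B^*$.

{\it (iii)} Only $r<e^c$ needs a proof. Let $t:\R\to[0,1]$ be non-decreasing and zero on $(-\infty,0]$, and let $d'>0$. Since $t(z+d')\ge t(z)$,
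\begin{equation}\label{test}
\int[t(z+d')-rt(z)]F(dz)\ge(1-\gamma)\int[t(z+d')-rt(z)]p(z)dz-\gamma(r-1)H(0,\infty).
\end{equation}
Taking $t=1_{(x_r,\infty)}$ and $d'=d$ gives
$$
\Delta_{F,F_d}(r)\ge(1-\gamma)\Delta_d(r)-\gamma(r-1)H(0,\infty).
$$
By reflection, the same holds for $\Delta_{F_d,F}$ with $H(-\infty,0)$. These two masses have sum at most 1, and each is at most $1/2$ if $F\in\cF_0$. \fin

{\bf Remark.} For the standard normal $p$, put $\kappa=c/d$. Completing the square shows that $\rho_{c,d}$ is (\ref{ripple}) up to a constant. It is not convex. Equation (\ref{eqc}) reads
$$
(1-\gamma)[\Phi(d/2-\kappa)-e^{\kappa d}\Phi(-d/2-\kappa)]=\gamma(e^{\kappa d}-1)/2 .
$$
Dividing by $\kappa d/2$ and letting $d\to0$ gives Huber's equation $2p(\kappa)/\kappa-2\Phi(-\kappa)=\gamma/(1-\gamma)$. The ripple, of height $d^2/8$, disappears in this limit.

\subsection{Exact risks and symmetrization}
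For a general $F\in\cF$, Theorem \ref{T1} controls only the symmetrization of $(F,F_d)$. The next theorem shows that this suffices for two criteria.

\begin{theorem}\label{T2}
Let $(A,B)$ be a pair.\\
{\it (i)} With the term $m=0$ equal to $1/2$,
\begin{equation}\label{abs}
\cR_\abs(A,B)=\frac1{2\lambda}\int_\R\frac{ds}{(1-\chi(s))\cosh\pi s}
=\frac1\lambda\sum_{m\ge0}\int\frac{dA^{\otimes m}\,dB^{\otimes m}}{d(A^{\otimes m}+B^{\otimes m})}.
\end{equation}
{\it (ii)} For all $L>0$, $\cR_L(A,B)=\PP[N>L]$, where for $v\ge0$
\begin{equation}\label{lap}
\E e^{-vN}=\exp\Big(-\int_0^\infty(1-e^{-vt})\frac{\sigma(t)}t\,dt\Big),\qquad
\sigma(t)=\int_\R\frac{e^{-\lambda t(1-\chi(s))}}{2\pi(s^2+1/4)}\,ds .
\end{equation}
{\it (iii)} $\cR_\abs(A,B)\le\cR_\abs(\bar A,\bar B)$, and $\cR_L(A,B)\le\cR_L(\bar A,\bar B)$ for all $L$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{T2}} Write $z=1/2+is$. The Fourier transforms of the Cauchy and hyperbolic secant densities give, for $x,y>0$,
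\begin{equation}\label{four}
\min(x,y)=\int_\R\frac{x^zy^{1-z}}{2\pi(s^2+1/4)}\,ds,\qquad \frac{2xy}{x+y}=\int_\R\frac{x^zy^{1-z}}{\cosh\pi s}\,ds .
\end{equation}
{\it (i)} The posterior median has the posterior loss $\int\min(\int_{-\infty}^u\zeta,\int_u^\infty\zeta)du$. Lemma \ref{L1}, applied to $G=\min(I_+,I_-)$, therefore gives $\cR_\abs=\E\min(I_+,I_-)$.

For $u>0$, $I(u)=\int_u^\infty Z$ is the product of $Z(u)$ and an independent copy of $I_+$. Also $\E Z(u)^z=e^{-\lambda u(1-\chi(s))}$. Taking expectations in $I_+^z=z\int_0^\infty I(u)^{z-1}Z(u)du$ gives the recursion of Carmona et al. (1997),
$$
\E I_+^z=\frac{z\,\E I_+^{z-1}}{\lambda(1-\chi(s))}.
$$
Fubini's theorem applies because $\beta<1$ and $\E I_+^{-1/2}<\infty$. The variables $I_\pm$ are independent, and $I_-/(I_++I_-)$ is uniform by Lemma \ref{L1}. Thus $\E(I_-/I_+)^{1-z}=\pi(1-z)/\sin\pi z$, and
$$
\E[I_+^zI_-^{1-z}]=\frac{z\,\E(I_-/I_+)^{1-z}}{\lambda(1-\chi(s))}=\frac{\pi(s^2+1/4)}{\lambda(1-\chi(s))\cosh\pi s}.
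$$
The first identity of (\ref{four}) now gives the integral in (\ref{abs}). The series follows from the second one and from $(1-\chi)^{-1}=\sum_m\chi^m$.

{\it (ii)} Rank the real numbers by decreasing $Z$, breaking ties from left to right. Let $N(Z)$ be the measure of the set of points ranked before 0. With $Z^u=Z(u+\cdot)/Z(u)$, the set $\{u:N(Z^u)\le L\}$ has measure $L$ and has the largest $\zeta$-mass among such sets. Lemma \ref{L1} gives $\cR_L=\PP[N>L]$.

Let $S^+_m$ and $S^-_m$ be the sums of the first $m$ variables $V_i$ to the right and to the left of 0. Put $\nu_+=\#\{m\ge1:S_m^+<0\}$ and $\nu_-=\#\{m\ge1:S_m^-\ge0\}$. Given the marks, $N$ is a sum of $1+\nu_++\nu_-$ independent exponential spacings. Moreover
$$
\sigma_m:=\PP[S_m^+<0]+\PP[S_m^-\ge0]=\int\min(dA^{\otimes m},dB^{\otimes m})\le\beta^m,
$$
so the $\nu_\pm$ are finite.

We use the Sparre Andersen--Spitzer identity (Spitzer, 1956; Feller, 1971, XII.7--8). If the number $\nu$ of positive partial sums $S_m$ of a random walk is a.s. finite, then
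$$
\E y^\nu=\exp\Big(-\sum_{m\ge1}(1-y^m)\PP[S_m>0]/m\Big),\qquad 0<y<1,
$$
and the same holds with weak inequalities. For $y=\lambda/(\lambda+v)$ this gives
$$
\E e^{-vN}=y\exp\Big(-\sum_{m\ge1}(1-y^m)\sigma_m/m\Big).
$$
The integral $\int_0^\infty(1-e^{-vt})e^{-\lambda t}(\lambda t)^m\,dt/(m!\,t)$ equals $(1-y^m)/m$ for $m\ge1$ and $-\log y$ for $m=0$. So the first formula of (\ref{lap}) holds with $\sigma(t)=\sum_{m\ge0}\sigma_me^{-\lambda t}(\lambda t)^m/m!$ and $\sigma_0=1$. By (\ref{four}), $\sigma_m=\int\chi(s)^mds/(2\pi(s^2+1/4))$, which gives the second formula.

{\it (iii)} Symmetrization replaces $\chi$ by ${\rm Re}\,\chi$. The first inequality follows from $|1-\chi|\ge1-{\rm Re}\,\chi$. Next, $|e^{\lambda t\chi}|=e^{\lambda t{\rm Re}\,\chi}$ gives $\sigma(t)\le\bar\sigma(t)$ for every $t$. By (\ref{lap}), $\bar N$ has the law of $N$ plus an independent non-negative variable with L\'evy density $(\bar\sigma(t)-\sigma(t))/t$. \fin

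{\bf Remarks.} {\bf 1.} Part {\it (iii)} is where the random design matters. It replaces $\chi^m$, whose real part need not be below $({\rm Re}\,\chi)^m$, by $e^{-\lambda t(1-\chi)}$.\\
{\bf 2.} For standard normal errors, $\chi(s)=e^{-d^2(s^2+1/4)/2}$, and (\ref{abs}) gives $\lambda d^2\cR_\abs\to4\log2\approx2.77$ as $d\to0$. This agrees with the values simulated by H.P. Chan (2023) for small jumps in a sequence.

\subsection{Errors independent of the design}
\begin{theorem}\label{T3}
In Model I, suppose (A1), (A2), (B1), (B2), and construct $p^*$ with $d=|d^0_k|$.\\
{\it (i)} For every bounded loss, $\cM_\ell(\cF_0)=\cR_\ell(A^*,B^*)$.\\
{\it (ii)} In the whole neighborhood, $\cM_L(\cF)=\cR_L(A^*,B^*)$ for every $L>0$, and
$$
\lim_{b\to\infty}\cM_{|\cdot|\wedge b}(\cF)=\cR_\abs(A^*,B^*).
$$
These values are given by (\ref{lap}) and (\ref{abs}), with $\chi(s)=\int p^*(y)^{1/2+is}p^*(y-d)^{1/2-is}dy$.\\
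{\it (iii)} If $F\in\cF$ has a positive density and $F\ne p^*$, then $\cR_\abs(F,F_d)<\cR_\abs(A^*,B^*)$.
\end{theorem}

In both models we set aside a pilot sample of size $n_1=\lceil\sqrt n\,\rceil$ and put $\delta_n=n_1^{-1/6}$. The Appendix defines an event $G_n$, determined by the pilot sample, whose probability tends to 1 uniformly. As the losses are bounded, it suffices to bound the conditional risk along an arbitrary sequence of pilot samples in $G_n$.\medskip

\noindent{\bf Proof of Theorem \ref{T3}}
$\bullet$ {\it Lower bounds.} Take the error density $p^*$, and modify $\theta^0$ only by moving $\tau_k$ to $\tau^0_k+u/n$, $0\le u\le T$. Translation is continuous in $L^1$, so Lemma \ref{L4} applies, with a pair which is $(A^*,B^*)$ up to a shift and a reflection. Letting $T\to\infty$ in Lemma \ref{L2}{\it (i)} gives
$$
\cM_\ell(\cF)\ge\cM_\ell(\cF_0)\ge\cR_\ell(A^*,B^*).
$$
For the absolute error, let $b\to\infty$ and use Lemma \ref{L2}{\it (iii)}.

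$\bullet$ {\it The procedure.} Lemma \ref{L6} provides a rounding $Y'$ of the response, and an interval $J_n$ and a pair $(A_n,B_n)$ computed from the pilot sample. For the other observations let $V_i=\log(dB_n/dA_n)(Y_i')$. Let $\check\tau$ be the smallest minimizer on $J_n$ of $s\mapsto\sum_{X_i\in J_n,\,X_i\le s}V_i$.

Fix $T\ge1$ and cut the line into blocks of length $T/n$, with an independent uniform offset. Select the block containing $\check\tau$ and rescale it to $[0,T]$. Compute the posterior density there from the pair $(A_n,B_n)$ and the uniform prior, and take a decision whose posterior loss is within $1/T$ of the infimum. The choice can be made measurably, since $L^1$ is separable and the loss is bounded.

$\bullet$ {\it Upper bounds.} Let $\theta_n\to\theta^0$ and $F_n\in\cF$. By Lemmas \ref{L6} and \ref{L3}, $\limsup\beta(A_n,B_n)\le\beta_0<1$, with $\beta_0$ independent of the sequence. If $n|\check\tau-\tau_n|\le\sqrt T$, the grid separates these two points with probability at most $T^{-1/2}$. By Lemma \ref{L5}, the selected block therefore misses $\tau_n$ with a probability whose upper limit tends to 0 as $T\to\infty$, uniformly over the sequences.

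Now apply the same rule to the block containing $\tau_n$. The position of $\tau_n$ in this block is uniform. By Lemma \ref{L4}, the risk is at most $\cR^T_\ell(A_n,B_n)+1/T+o(1)$, where $\cR_\ell^T$ is the Bayes risk on $[0,T]$. With Lemma \ref{L2}{\it (i)}, we obtain for the actual procedure
\begin{equation}\label{up}
\limsup_n\,({\rm conditional\ risk})\le\limsup_n\cR_\ell(A_n,B_n)+r_T,
\end{equation}
where $r_T\to0$ does not depend on the sequence.

If $F_n\in\cF_0$, Lemmas \ref{L6} and \ref{L3}{\it (i)} bound the right side by $\cR_\ell(A^*,B^*)+r_T$. This proves {\it (i)}. For $F_n\in\cF$, use Lemma \ref{L3}{\it (ii)} and $\cR_{|\cdot|\wedge b}\le\cR_\abs$. This proves {\it (ii)}.

$\bullet$ {\it Uniqueness.} Let $\mu$, $\bar\mu$ and $\mu^*$ be the measures attached in the Appendix to $(F,F_d)$, to its symmetrization and to $(A^*,B^*)$. By Theorem \ref{T1}, $\bar\mu$ dominates $\mu^*$ in the convex order. The $m$-th term of the series (\ref{abs}) is the expectation of $xy/(x+y)$ at $x=\prod_{i\le m}2w_i$ and $y=\prod_{i\le m}2(1-w_i)$, where the $w_i$ are drawn independently from the attached measure. This function is concave in each $w_i$, and for $m=1$ it is $2w(1-w)$.

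Together with Theorem \ref{T2}{\it (iii)}, this gives the weak inequality in {\it (iii)}. Equality forces $\bar\mu$ and $\mu^*$ to have the same variance, hence to coincide. In that case $e^{-c}F\le F_d\le e^cF$. Iteration gives $F\ge(1-\gamma)e^{-c|j|}p(\cdot-jd)$ for all $j\in\mathbb Z$. So $F\ge p^*$, that is, $F=p^*$. \fin

{\bf Remarks.} {\bf 1.} The procedures use none of $\theta^0,\varphi,p,\gamma,F_n$, while the lower bound holds even when only $\tau_k$ is unknown.\\
{\bf 2.} By Lemma \ref{L2}{\it (iii)}, part {\it (i)} extends by truncation to the quadratic loss. The minimax asymptotic variance over $\cF_0$, and over Huber's symmetric class, is thus the risk of the Pitman estimator at $p^*$. Over the whole of $\cF$, we prove only the two cases stated in {\it (ii)}.\\
{\bf 3.} By {\it (iii)}, Huber's density for the normal model is not least favourable for the absolute error at any jump size.

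\subsection{Contamination depending on the design}
In Model II the law of the errors near the break cannot be learned from the rest of the sample. Define $d_\gamma$ by $\int_{-d_\gamma/2}^{d_\gamma/2}p=\gamma/(1-\gamma)$. Since $\int\max(p,p_d)=1+\int_{-d/2}^{d/2}p$, a probability law dominating $(1-\gamma)\max(p,p_d)$ exists if and only if $d\le d_\gamma$. In particular,
\begin{equation}\label{close}
|f_\theta-f_{\theta'}|\le d_\gamma\quad\text{a.e., for all }\theta,\theta'\in\Theta(P).
\end{equation}
For $d>d_\gamma$, let $c'=c'(d)>0$ solve $(1-\gamma)\Delta_d(e^{c'})=\gamma e^{c'}$. The pair of Huber (1965) has the densities
$$
q_{0,d}=(1-\gamma)\max(p,e^{-c'}p_d),\qquad q_{1,d}=(1-\gamma)\max(p_d,e^{-c'}p).
$$
It is symmetric, and its log-likelihood ratio is $\xi_d$ clipped at $\pm c'$. The contaminating part of $q_{0,d}$ lies in $\{\xi_d>c'\}$, and that of $q_{1,d}$ in $\{\xi_d<-c'\}$. Hence
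\begin{equation}\label{Dq}
\Delta_{q_{0,d},q_{1,d}}(r)=[(1-\gamma)\Delta_d(r)-\gamma r]_+ .
\end{equation}
The smallest jump compatible with $P$ is
$$
d(P)=\min_{\theta\in\Theta(P)}|h_{\alpha_k}(\tau_k^0)-h_{\alpha_{k-1}}(\tau_k^0)|.
$$

We now define the confidence set. Let $\hat P$ be the empirical law of the pilot sample. Let $\hat\Theta$ be the set of $\theta\in\Omega$ such that, for all intervals $E_1,E_2$,
\begin{equation}\label{That}
\hat P(E_1\times E_2)\ge\frac{1-\gamma}{n_1}\sum_{i\le n_1}1_{X_i\in E_1}\int_{E_2}p(y-f_\theta(X_i))dy-2\delta_n^2 .
\end{equation}
Let $J_n$ be the smallest closed interval containing the $k$-th change-points of all $\theta\in\hat\Theta$. Let $\hat S_-$ and $\hat S_+$ be the sets of values $h_{\alpha_{k-1}}(x)$ and $h_{\alpha_k}(x)$, for $\theta\in\hat\Theta$ and $x\in J_n$.

Suppose that $\hat a=\sup\hat S_-$ and $\hat a'=\inf\hat S_+$ satisfy $\hat d=\hat a'-\hat a>d_\gamma$. With $\rho=\rho_{c'(\hat d),\hat d}$, form the M-process
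$$
M_n(s)=\sum_{i>n_1,\ X_i\in J_n}\big[\rho(Y_i-\hat a)1_{X_i\le s}+\rho(Y_i-\hat a')1_{X_i>s}\big],\qquad s\in J_n .
$$
Write $s'\prec s$ if $M_n(s')<M_n(s)$, or if the two values are equal and $s'<s$. The set
$$
C_n(L)=\big\{s\in J_n:\ |\{s'\in J_n:s'\prec s\}|\le L/n\big\}
$$
has measure at most $L/n$. If instead $\inf\hat S_--\sup\hat S_+>d_\gamma$, apply the construction to $-Y$ and $-h$. In all other cases take the empty set.

\begin{theorem}\label{T4}
In Model II, suppose (A1), (A2), (B1), (C1), and put $d=d(P)$.\\
{\it (i)} If $d\le d_\gamma$, then $\cM_L(P)=1$ for every $L$.\\
{\it (ii)} If $d>d_\gamma$, then $\cM_L(P)=\cR_L(q_{0,d},q_{1,d})$, which is given by (\ref{lap}). The set $C_n(L)$ attains this risk for every $L$ and every such $P$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{T4}}
$\bullet$ {\it Lower bounds.} Choose $\theta^0\in\Theta(P)$ attaining $d(P)$. By symmetry, suppose that its $k$-th jump is $d\ge0$. In case {\it (ii)} put $q_j=q_{j,d}$. In case {\it (i)} let $q_0=q_1$ be a density dominating $(1-\gamma)\max(p,p_d)$.

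Let $W_n=[\tau_k^0,\tau_k^0+T/n]$, and move $\tau_k$ to $\tau_k^0+u/n$, $0\le u\le T$. For $x\notin W_n$, keep the conditional law of $Y$ given $X=x$ as under $P$. For $x\in W_n$, use the density $q_0(y-h_{\alpha^0_{k-1}}(x))$ if $x\le\tau_k$, and $q_1(y+d-h_{\alpha^0_k}(x))$ otherwise. These laws belong to the required sets ${\cal Q}(\theta)$ and tend to $P$ in total variation. Lemma \ref{L4} gives $\cM_L(P)\ge\cR^T_L(q_0,q_1)$. In case {\it (i)} this is $1-L/T$, for $T>L$. Let $T\to\infty$.

$\bullet$ {\it The levels.} Suppose $d>d_\gamma$. Let $S_-$ and $S_+$ be the sets of values $h_{\alpha_{k-1}}(\tau_k^0)$ and $h_{\alpha_k}(\tau_k^0)$ on $\Theta(P)$. Once the change-points are fixed, the condition $P\ge(1-\gamma)P_\theta$ constrains each $\alpha_j$ separately. So $d$ is the distance between $S_-$ and $S_+$. By (\ref{close}) and continuity, both sets have diameter at most $d_\gamma<d$. One of them therefore lies below the other, say $\max S_-+d=\min S_+$.

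By Lemma \ref{L7}, $J_n$ contains $\tau_n$ and shrinks to $\tau^0_k$, and $\liminf\hat d\ge d$. Since $\theta_n\in\hat\Theta$, for large $n$ and $x\in J_n$ we have
$$
f_{\theta_n}(x)\le\hat a\quad(x\le\tau_n),\qquad f_{\theta_n}(x)\ge\hat a'\quad(x>\tau_n).
$$

$\bullet$ {\it Domination.} By (\ref{clip}), the jump $V_i$ of $M_n$ at $X_i$ is $\xi_{\hat d}(Y_i-\hat a)$ clipped at $\pm c'(\hat d)$. It is non-decreasing in $Y_i$. We use Huber's (1965) comparison, regarding each observation as contaminated independently with probability $\gamma$.

To the left of $\tau_n$, raise the level of each clean observation to $\hat a$, and give each contaminated one the jump $c'(\hat d)$. To the right, lower the clean levels to $\hat a'$, and give each contaminated observation the jump $-c'(\hat d)$. This increases the $V_i$ on the left and decreases them on the right. So it can only enlarge $\{s:s\prec\tau_n\}$.

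The new jumps are independent, and have exactly the laws of the log-likelihood ratio under $q_{0,\hat d}$ and $q_{1,\hat d}$. By Lemma \ref{L5}, the conditional probability of $\tau_n\notin C_n(L)$ is at most $\cR_L(q_{0,\hat d},q_{1,\hat d})+o(1)$. Finally,
$$
\Delta_d(r)=\sup_x\Big(\int_{x-d}^\infty p-r\int_x^\infty p\Big)
$$
is continuous and non-decreasing in $d$. Relation (\ref{Dq}), $\liminf\hat d\ge d$ and Lemma \ref{L3}{\it (i)} conclude the proof. \fin

{\bf Remarks.} {\bf 1.} Suppose that $\gamma<1/2$, that $P\in{\cal Q}(\theta^0)$, and that $\theta^0$ satisfies (B2) with all $|d_j^0|>2d_\gamma$. By (\ref{close}), every member of $\Theta(P)$ jumps at each $\tau_j^0$. So (C1) holds and $d(P)\ge|d_k^0|-2d_\gamma$. If $\Theta(P)$ contains two values of $\tau_k$, no estimator is consistent.\\
{\bf 2.} The set $C_n(L)$ uses $p$ and $\gamma$, but not $P$ or $\varphi$. Like other level sets of an M-process, it need not be an interval. We do not determine the exact minimax risk of point estimators in Model II.

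\section{Appendix: Lemmas}
The first lemma contains the invariance identity behind the estimators of Pitman (1939). Recall that $Z^u=Z(u+\cdot)/Z(u)$.

\begin{lemma}\label{L1}
For every pair, $Z$ tends to 0 at $\pm\infty$ a.s., and
$$
\E I_\pm^{1/2}\le\frac{\sqrt{\pi/\lambda}}{2(1-\beta)},\qquad \E I_\pm^{-1/2}\le\sqrt{\pi\lambda}.
$$
For every measurable $G\ge0$, $\E G(Z)=\E\int G(Z^u)\zeta(u)du$. In particular $I_-/(I_++I_-)$ is uniform on $(0,1)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L1}} On each side, the square root of the value of $Z$ after $m$ jumps has mean $\beta^m$, and this value is kept for an independent exponential time. This gives $Z\to0$ and, by subadditivity of the square root, the first bound. The second holds because $I_\pm$ exceeds the first spacing.

Under $\PP_u$, $Z^u$ has the law of $Z$ under $\PP_0$. Since $Z(u)=d\PP_u/d\PP_0$,
$$
\E[G(Z^u)\zeta(u)]=\E_u\Big[G(Z^u)\frac{Z^u(-u)}{\int Z^u}\Big]=\E[G(Z)\zeta(-u)].
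$$
Integrate over $u$. For the last claim, note that the value of $I_-/(I_++I_-)$ at $Z^u$ is $\int_{-\infty}^u\zeta$. \fin

Let $\cR^T_\ell(A,B)$ be the Bayes risk when $u$ is uniform on $[0,T]$ and the points in $[0,T]$ are observed. Attach to $(A,B)$ the law $\mu$ of $w=dB/d(A+B)$ under $(A+B)/2$. It has mean $1/2$, and
\begin{equation}\label{call}
\Delta_{A,B}(r)=2(1+r)\int\Big(w-\frac r{1+r}\Big)_+d\mu .
\end{equation}
The same formula with $1-w$ gives $\Delta_{B,A}$. Thus one pair dominates another in both functions $\Delta$ exactly when its measure is larger in the convex order. This is the comparison of Blackwell (1953); see Gushchin et al. (2018) for the limit experiments.

\begin{lemma}\label{L2}
{\it (i)} For a loss bounded by $b$, $|\cR^T_\ell-\cR_\ell|\le4b/(\lambda(1-\beta)^2T)$.\\
{\it (ii)} For a bounded loss, $\cR_\ell$ is a function of $\mu$. It is weakly continuous on the measures attached to pairs, and non-increasing for the convex order.\\
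{\it (iii)} If $\ell\ge0$ is continuous and tends to $\infty$ at $\pm\infty$, then $\cR_{\ell\wedge b}\uparrow\cR_\ell$ as $b\to\infty$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L2}} {\it (i)} By translation invariance, $\cR_\ell^T=T^{-1}\int_0^T\E\Lambda_\ell(\zeta_u)du$, where $\zeta_u$ is $\zeta$ conditioned on $[-u,T-u]$. Conditioning changes $\Lambda_\ell$ by at most $b$ times the mass removed. For $x\ge0$, Lemma \ref{L1} gives
$$
\E\int_x^\infty\zeta\le\E\Big(I_-^{-1}\int_x^\infty Z\Big)^{1/2}\le\frac{2e^{-\lambda(1-\beta)x}}{1-\beta}.
$$
The left tail has the same bound. Integrate over $u$.

{\it (ii)} We have $\cR_\ell^T=\E\Lambda_\ell(g)$, with
$$
g(u)=T^{-1}1_{[0,T]}(u)\prod_{x_i\le u}2(1-w_i)\prod_{x_i>u}2w_i ,
$$
where the $x_i$ are the Poisson points in $[0,T]$ and the $w_i$ are independent with law $\mu$. The functional $\Lambda_\ell$ is concave and $L^1$-continuous. So $\Lambda_\ell(g)$ is continuous in the $w_i$ and concave in each of them. It is at most $b2^m$ when there are $m$ points. Both claims follow for $\cR^T_\ell$. They pass to $\cR_\ell$ by {\it (i)}, since $\beta=2\int\sqrt{w(1-w)}\,d\mu$ is weakly continuous.

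{\it (iii)} Take near-minimizers in $\Lambda_{\ell\wedge b}(\zeta)$ and a subsequence converging in $[-\infty,\infty]$. Fatou's lemma gives $\Lambda_{\ell\wedge b}(\zeta)\uparrow\Lambda_\ell(\zeta)$. Then use monotone convergence. \fin

\begin{lemma}\label{L3}
Let $(A,B)$ be a symmetric pair, $\Delta=\Delta_{A,B}$, and let $(A_n,B_n)$ be pairs.\\
{\it (i)} If $\liminf\min(\Delta_{A_n,B_n},\Delta_{B_n,A_n})\ge\Delta$ pointwise, then $\limsup\cR_\ell(A_n,B_n)\le\cR_\ell(A,B)$ for every bounded loss and for the absolute error.\\
{\it (ii)} If $\liminf(\Delta_{A_n,B_n}+\Delta_{B_n,A_n})/2\ge\Delta$ pointwise, the same conclusion holds for $\cR_L$ and $\cR_\abs$.\\
In both cases $\limsup\beta(A_n,B_n)\le(1-\Delta(1)^2)^{1/2}<1$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L3}} {\it (i)} Let $\mu,\mu_n$ be the attached measures, and put $C_\mu(t)=\int(w-t)_+d\mu$. For $0<\eta<1$, let $\mu^\eta$ be the image of $\mu$ under $w\mapsto\eta/2+(1-\eta)w$. It is attached to a pair of mixtures of $A$ and $B$. Let $t_\eta<1$ be the top of its support.

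On $[1/2,t_\eta]$ we have $C_{\mu^\eta}<C_\mu$, and $C_{\mu^\eta}$ vanishes beyond $t_\eta$. All these functions are 1-Lipschitz. So (\ref{call}) and the hypothesis give $C_{\mu_n}\ge C_{\mu^\eta}$ on $[1/2,1]$ for large $n$. The same holds after reflection. Hence $\mu_n$ dominates $\mu^\eta$ in the convex order. Apply Lemma \ref{L2}{\it (ii)} and let $\eta\to0$. For $\cR_\abs$, monotonicity follows from Lemma \ref{L2}{\it (iii)} and continuity from (\ref{abs}).

{\it (ii)} Apply {\it (i)} to $(\bar A_n,\bar B_n)$ and use Theorem \ref{T2}{\it (iii)}.

The last claim is the inequality $\beta^2+\Delta(1)^2\le1$ between affinity and total variation, applied to $(A_n,B_n)$. \fin

The next two lemmas connect a sample of size $n+o(n)$, with design density $\varphi$, to the limit experiment. In the first, the two laws may coincide.

\begin{lemma}\label{L4}
Let $t_n\to\tau^0_k$, $W_n=[t_n,t_n+T/n]$ and $u\in[0,T]$. Suppose that the law of the response given $X=x\in W_n$ is within total variation $\eta_n\to0$ of $A_n$ for $x\le t_n+u/n$, and of $B_n$ otherwise. Then the rescaled observations in $W_n$ are within total variation $o(1)$ of the restriction of $\PP_u$ to $[0,T]$, uniformly in $u$.

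If moreover $(A_n,B_n)=(A,B)$ and the law outside $W_n$ does not depend on $u$, every procedure satisfies $\liminf_n\sup_u\E[{\rm loss}]\ge\cR_\ell^T(A,B)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L4}} The number of points in $W_n$ is binomial and converges in total variation to a Poisson variable of mean $\lambda T$. Given this number, the rescaled points are independent, with a density tending uniformly to $1/T$. The responses can be coupled with the marks, with failure probability $O(\eta_n)$.

For the second claim, the observations in $W_n$ are sufficient for $u$, and the maximal risk is at least the average risk. \fin

\begin{lemma}\label{L5}
Let $\tau_n\to\tau_k^0$, and let $J_n\ni\tau_n$ be closed intervals. Suppose that the law of the response given $X=x\in J_n$ is at most $(1+\eta_n)A_n$ for $x\le\tau_n$, and at most $(1+\eta_n)B_n$ otherwise. Here $\eta_n\to0$ and $\limsup\beta(A_n,B_n)\le\beta_0<1$. Let $V_i$ be the values of $\log(dB_n/dA_n)$. Order $J_n$ by increasing $\sum_{X_i\in J_n,\,X_i\le s}V_i$, with ties broken from left to right, and denote the order by $\prec$. Then, with $\beta_1=(1+\beta_0)/2$,
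$$
\limsup_n\PP[\exists s\prec\tau_n:\ n|s-\tau_n|>x]\le\frac{2e^{-\lambda(1-\beta_1)x}}{1-\beta_1},
$$
$$
\PP\big[n\,|\{s:s\prec\tau_n\}|>L\big]\le\cR_L(A_n,B_n)+o(1).
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L5}} Given the design and for large $n$, $\E e^{-V_i/2}\le\beta_1$ to the right of $\tau_n$, and $\E e^{V_i/2}\le\beta_1$ to the left. Let $\nu$ be the number of design points in $(\tau_n,\tau_n+x/n]$. A point $s\prec\tau_n$ beyond this interval requires a negative partial sum of at least $\nu$ terms. By Markov's inequality, this has conditional probability at most $\beta_1^\nu/(1-\beta_1)$. Now $\E\beta_1^\nu\to e^{-\lambda(1-\beta_1)x}$. The left side is treated in the same way.

Outside the event just bounded, $\{s:s\prec\tau_n\}$ lies within $x/n$ of $\tau_n$. Give artificial responses, of laws $A_n$ and $B_n$, to any design points of this window outside $J_n$. By Lemma \ref{L4}, we can couple the window with the limit experiment, with failure probability $o(1)$. There the corresponding set has measure at most $N$. Use Theorem \ref{T2}{\it (ii)} and let $x\to\infty$. \fin

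It remains to study the pilot sample. Put
$$
\omega_n=\sup\{|h_\alpha(x)-h_\alpha(x')|:\alpha\in\Gamma,\ x\in{\cal I},\ |x-x'|\le3\delta_n\},
$$
which tends to 0. Choose integers $m=m_n\to\infty$ with $m^4(\delta_n+\omega_n)\to0$. Let $Y'$ be $\lfloor mY+U\rfloor$ truncated to $[-m^2,m^2]$, where $U$ is independent and uniform on $(0,1)$. The law of $Y'$ given $Y=y$ is $m$-Lipschitz in $y$ for the total variation.

Let $G_n$ be the event that the pilot empirical laws of $(X,Y)$, $(X,Y')$ and $(X,f_{\theta_n}(X))$ are within $\delta_n^2=n_1^{-1/3}$ of the true laws on all products of intervals. These sets form a Vapnik--Chervonenkis class, so $\PP[G_n]\to1$ uniformly over all laws. The last two lemmas hold along any sequence of pilot samples in $G_n$, for large $n$.

\begin{lemma}\label{L6}
In Model I, one can compute from the pilot sample an interval $J_n$ and a pair $(A_n,B_n)$ such that, whenever $\theta_n\to\theta^0$ and $F_n\in\cF$:\\
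{\it (a)} $J_n$ shrinks to $\tau_k^0$ and contains $[\tau_n-\delta_n,\tau_n+\delta_n]$;\\
{\it (b)} the law of $Y'$ given $X=x\in J_n$ is at most $(1+\eta_n)A_n$ for $x\le\tau_n$ and at most $(1+\eta_n)B_n$ otherwise, with $\eta_n\to0$;\\
{\it (c)} the hypothesis of Lemma \ref{L3}{\it (ii)} holds with $\Delta=\Delta^*$, and so does that of Lemma \ref{L3}{\it (i)} if $F_n\in\cF_0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L6}} {\it (a)} The function $g_F(a)=\int\arctan(a+z)F(dz)$ is 1-Lipschitz. For $a<a'$ and $F\in\cF$,
$$
g_F(a')-g_F(a)\ge(1-\gamma)(g_p(a')-g_p(a))>0.
$$
For $x\in{\cal I}$, define the contrast as the absolute difference of the pilot averages of $\arctan Y$ over $(x-\delta_n,x]$ and $(x,x+\delta_n]$. On $G_n$ these averages are within $O(\delta_n)$ of the corresponding conditional means, uniformly in $x$. So the contrast is bounded away from zero at the change-points of $\theta_n$. It is uniformly $o(1)$ at distance at least $\delta_n$ from all of them.

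Pick a maximizer of the contrast, delete its $2\delta_n$-neighborhood, and continue until $K$ points are picked. They lie within $\delta_n$ of distinct change-points. Let $\tilde\tau$ be the $k$-th smallest, and put $J_n=[\tilde\tau-2\delta_n,\tilde\tau+2\delta_n]$.

{\it (b)} Let $a_n,a'_n$ be the left and right limits of $f_{\theta_n}$ at $\tau_n$. Let $A_n^\circ,B_n^\circ$ be the laws of $Y'$ when $Y=a_n+\varepsilon$ and $Y=a_n'+\varepsilon$. Let $\hat A,\hat B$ be the pilot empirical laws of $Y'$ on the first and last quarters of $J_n$.

At each integer, $\hat A$ differs from $A^\circ_n$ by $O(\delta_n+m\omega_n)=o(m^{-3})$. So does the law of $Y'$ given $X=x$, for $x\in J_n$ with $x\le\tau_n$. The same holds on the right. Put $\eta_n=(2m^2+1)m^{-3}$ and
$$
A_n(j)=\frac{\hat A(j)+m^{-3}}{1+\eta_n},\qquad B_n(j)=\frac{\hat B(j)+m^{-3}}{1+\eta_n},\qquad |j|\le m^2 .
$$
Then {\it (b)} holds, and $A_n,B_n$ are within total variation $o(1)$ of $A_n^\circ,B_n^\circ$.

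{\it (c)} Suppose $d_k^0>0$; otherwise exchange the roles of the two sides. For $r<e^c$, consider the event $\{Y'>m(a_n+x_r)\}$. Its probability $t(z)$ given $Y=a_n+z$ is non-decreasing in $z$, and equals $1_{z>x_r}$ when $|z-x_r|>1/m$. Inequality (\ref{test}), with $d'=a_n'-a_n\to d$, gives
$$
\Delta_{A_n,B_n}(r)\ge(1-\gamma)\Delta_d(r)-\gamma(r-1)H_n(0,\infty)-o(1).
$$
The event $\{Y'<m(a'_n-x_r)\}$ gives the same bound for $\Delta_{B_n,A_n}$, with $H_n(-\infty,0)$. Conclude as in Theorem \ref{T1}{\it (iii)}. \fin

\begin{lemma}\label{L7}
In Model II, let $Q_n\in{\cal Q}(\theta_n)$ tend weakly to $P$. Then $\theta_n\in\hat\Theta$, and every limit point of a sequence $\theta'_n\in\hat\Theta$ belongs to $\Theta(P)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L7}} For $\theta=\theta_n$, the average in (\ref{That}) is the integral against $p(z)dz$ of the empirical probability that $(X,f_{\theta_n}(X))\in E_1\times(E_2-z)$. On $G_n$ it is at most $P_{\theta_n}(E_1\times E_2)+\delta_n^2$. Also
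$$
\hat P(E_1\times E_2)\ge(1-\gamma)P_{\theta_n}(E_1\times E_2)-\delta_n^2 .
$$
So $\theta_n\in\hat\Theta$.

Let $\theta'_n\to\theta'$ along a subsequence, and let $E_1,E_2$ be compact. On $G_n$, $\hat P\to P$ weakly, so $\limsup\hat P(E_1\times E_2)\le P(E_1\times E_2)$. On $E_1$, $f_{\theta'_n}\to f_{\theta'}$ uniformly outside any neighborhood of the change-points of $\theta'$. Since $X$ has a density, the average in (\ref{That}) tends to $P_{\theta'}(E_1\times E_2)$. Hence $P\ge(1-\gamma)P_{\theta'}$ on compact rectangles. The inequality extends to half-open rectangles by monotone limits, and then to all Borel sets. \fin

\section*{References}
{\small\parindent0pt\parskip2pt
Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24.

Carmona, P., Petit, F., Yor, M. (1997). On the distribution and asymptotic results for exponential functionals of L\'evy processes. In {\it Exponential Functionals and Principal Values Related to Brownian Motion}.

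Chan, H.P. (2023). Minimizing change-point estimation error. arXiv:2302.00235.

Chan, K.S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.} 21.

Ciuperca, G. (2007). The M-estimation in a multi-phase random nonlinear model. arXiv preprint.

Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Gushchin, A., Kordzakhia, N., Novikov, A. (2018). Translation invariant statistical experiments with independent increments. {\it Stat. Inference Stoch. Process.} 21.

Hinkley, D.V. (1970). Inference about the change-point in a sequence of random variables. {\it Biometrika} 57.

Hu, I., Rukhin, A.L. (1995). A lower bound for error probability in change-point estimation. {\it Statist. Sinica} 5.

Huber, P.J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35.

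Huber, P.J. (1965). A robust version of the probability ratio test. {\it Ann. Math. Statist.} 36.

Ibragimov, I.A., Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.

Koul, H.L., Qian, L., Surgailis, D. (2003). Asymptotics of M-estimators in two-phase linear regression models. {\it Stochastic Process. Appl.} 103.

Li, M., Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.

Mukherjee, D., Banerjee, M., Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. {\it Biometrika} 30.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. {\it Ann. Statist.} 18.

Rubin, H., Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. {\it Ann. Statist.} 23.

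Siegmund, D. (1988). Confidence sets in change-point problems. {\it Internat. Statist. Rev.} 56.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\it Trans. Amer. Math. Soc.} 82.

Unnikrishnan, J., Veeravalli, V.V., Meyn, S.P. (2011). Minimax robust quickest change detection. {\it IEEE Trans. Inform. Theory} 57.

Yu, P. (2012). Likelihood estimation and inference in threshold regression. {\it J. Econometrics} 167.

Yu, P. (2015). Adaptive estimation of the threshold point in threshold regression. {\it J. Econometrics} 189.
\par}
\end{document}
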